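# A SHORT PROOF OF THE CONVERGENCE OF CIMMINO'S METHOD FOR LINEAR INTEGRAL EQUATIONS OF THE FIRST KIND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kammerer and Nashed proved that Cimmino's method, started at zero, converges monotonically to the least squares solution of minimal norm of an integral equation of the first kind, provided that the kernel is square integrable, the operator has rank greater than one, and a least squares solution exists. Under a range condition on the data they also gave an error bound. Both assertions, with the same constants, are derived here from one inequality, obtained by comparing the errors at steps $n$ and $2n$. Neither spectral theory nor compactness of the operator is used.

The same inequality is established for the steepest descent and conjugate gradient methods, for any bounded linear operator equation between Hilbert spaces that has a least squares solution.

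## 1. Introduction.

An integral equation of the first kind may have many solutions or none, and it is then natural to ask for its least squares solution of minimal norm. Kammerer and Nashed [10] adapted to this problem a method of averaged reflections which Cimmino [4] had proposed for matrices. Their main theorem [10, Theorem 4.1] asserts that the iterates converge monotonically when the operator has rank greater than one and a least squares solution exists. It also bounds the error when the data satisfy a range condition.

The proof in [10] uses eigenfunctions to show that the step length is admissible, and takes both the convergence and the error bound from Showalter and Ben-Israel [17]. The standard proof of convergence today rests on the spectral theorem or the singular value expansion (see [5, Chapter 6], [6]). Convergence can also be deduced from theorems on the iteration of nonexpansive operators [2], [18], but the error bound then needs a separate argument. Bounds of this form are usually found by lifting the errors to an auxiliary sequence and solving a quadratic recursion.

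The purpose of this note is to replace these arguments by a single computation. The squared norm of the $n$-th error is the inner product of the initial error with the $2n$-th error. Estimating this inner product gives inequality (2.4) below, which contains a free element $w$. One choice of $w$ proves convergence, and another gives exactly the bound of [10]. No eigenfunctions, convergence theorem for powers of operators, auxiliary sequence or nonlinear recursion is needed. The tools are orthogonal projection and the inequalities of Schwarz and Bessel.

The entire proof is in Sections 2 and 3. Section 4 is a supplement, in which the same inequality yields the results of [10] on steepest descent and conjugate gradients for equations of the first kind. Earlier work is discussed in Section 5.

## 2. Generalized Inverses and the Method of Successive Approximations.

Let $X$ and $Y$ be real or complex Hilbert spaces, and let $T:X\to Y$ be a nonzero bounded linear operator with range $R(T)$ and null space $N(T)$. Let $P$ and $Q$ be the orthogonal projections onto $N(T)^\perp=\overline{R(T^*)}$ and $\overline{R(T)}$, respectively. Since

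$$\|Tx-y\|^2=\|Tx-Qy\|^2+\|y-Qy\|^2,$$

the least squares solutions of $Tx=y$ are the solutions of $Tx=Qy$. They exist precisely when $y$ belongs to $\mathcal D(T^\dagger)=R(T)+R(T)^\perp$. Exactly one of them then lies in $N(T)^\perp$. It is the one of minimal norm, and is denoted by $T^\dagger y$.

Fix $y\in\mathcal D(T^\dagger)$. For a sequence of approximations $x_0,x_1,\dots$ put

$$u=T^\dagger y+(I-P)x_0,\qquad e_n=u-x_n .$$

Since $Tu=Qy$ and $T^*Q=T^*$, we have

$$e_0\in\overline{R(T^*)},\qquad T^*(y-Tx_n)=T^*Te_n. \tag{2.1}$$

Convergence to $u$ is called *monotonic* if $\|e_n\|$ is nonincreasing.

For $z\in X$ and $w\in Y$ we can write $\langle e_0,z\rangle=\langle e_0-T^*w,z\rangle+\langle w,Tz\rangle$. Hence, for every $\tau>0$,

$$2\operatorname{Re}\langle e_0,z\rangle\le \|e_0-T^*w\|^2+\frac{\|w\|^2}{\tau}+\|z\|^2+\tau\|Tz\|^2. \tag{2.2}$$

**Proposition 2.1.** *Let $0<\alpha<2/\|T\|^2$, let $c=\alpha(2-\alpha\|T\|^2)$, and let*

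$$x_{n+1}=x_n+\alpha T^*(y-Tx_n). \tag{2.3}$$

*Then $\|e_n\|$ is nonincreasing, and*

$$\|e_n\|^2\le\|e_0-T^*w\|^2+\frac{\|w\|^2}{nc}\qquad\text{for all } w\in Y,\ n\ge1. \tag{2.4}$$

*Proof.* By (2.1), $e_{k+1}=Se_k$, where $S=I-\alpha T^*T$. Thus

$$\|e_{k+1}\|^2=\|e_k\|^2-2\alpha\|Te_k\|^2+\alpha^2\|T^*Te_k\|^2\le\|e_k\|^2-c\|Te_k\|^2, \tag{2.5}$$

which proves the first assertion. The same expansion, with $T$ and $T^*$ interchanged, shows that $\|I-\alpha TT^*\|\le1$. Since $Te_{k+1}=(I-\alpha TT^*)Te_k$, the sequence $\|Te_k\|$ is also nonincreasing. Summing (2.5) over $n\le k<2n$ therefore gives

$$\|e_{2n}\|^2+nc\|Te_{2n}\|^2\le\|e_n\|^2 .$$

As $S$ is self-adjoint, $\langle e_0,e_{2n}\rangle=\langle S^ne_0,S^ne_0\rangle=\|e_n\|^2$. So (2.2), with $z=e_{2n}$ and $\tau=nc$, yields

$$2\|e_n\|^2\le\|e_0-T^*w\|^2+\frac{\|w\|^2}{nc}+\|e_n\|^2 .\qquad\blacksquare$$

**Proposition 2.2.** *Any sequence $\{x_n\}$ which satisfies (2.4) for some $c>0$ converges to $u$. If moreover $e_0=T^*v$, then*

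$$\|e_n\|^2\le\frac{\|e_0\|^2\,\|v\|^2}{\|v\|^2+nc\,\|e_0\|^2}. \tag{2.6}$$

Here and below, a quotient $0/0$ is read as $0$.

*Proof.* By (2.4), $\limsup\|e_n\|\le\|e_0-T^*w\|$ for every $w$, and by (2.1) the right side can be made arbitrarily small. The bound (2.6) is trivial for $n=0$. For $n\ge1$ it is (2.4) with

$$w=\frac{nc\,\|e_0\|^2}{\|v\|^2+nc\,\|e_0\|^2}\;v.\qquad\blacksquare$$

## 3. The Method of Cimmino for Integral Equations of the First Kind.

Let $X=Y=L_2[a,b]$, and let

$$(\mathcal Kx)(s)=\int_a^bK(s,t)x(t)\,dt,\qquad 0<\beta=\int_a^b\!\!\int_a^b|K(s,t)|^2\,dt\,ds<\infty .$$

The kernel may be real or complex. Volterra operators are included by taking $K(s,t)=0$ for $t>s$.

Cimmino's method for $\mathcal Kx=y$ reflects the current approximation in each hyperplane $\{x:(\mathcal Kx)(s)=y(s)\}$, and averages the reflected points with weights proportional to $\int_a^b|K(s,t)|^2dt$. The resulting iteration [10, (4.3)] is

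$$x_{n+1}=x_n+\frac2\beta\,\mathcal K^*(y-\mathcal Kx_n). \tag{3.1}$$

It remains to check that the step length $2/\beta$ is admissible in Proposition 2.1.

**Proposition 3.1.** *If $\dim R(\mathcal K)>1$, then $\|\mathcal K\|^2<\beta$.*

*Proof.* Choose a two-dimensional subspace $E$ on which $\mathcal K$ is one-to-one, and let $\delta>0$ be the minimum of $\|\mathcal Kg\|^2$ over the unit vectors $g\in E$. Every unit vector $f\in L_2[a,b]$ is orthogonal to some unit vector $g\in E$. By Bessel's inequality,

$$|(\mathcal Kf)(s)|^2+|(\mathcal Kg)(s)|^2\le\int_a^b|K(s,t)|^2dt$$

for almost every $s$. Integration gives $\|\mathcal Kf\|^2\le\beta-\delta$, and $\delta$ does not depend on $f$. $\blacksquare$

**Theorem 3.1** (Kammerer and Nashed). *Let $\dim R(\mathcal K)>1$ and $y\in\mathcal D(\mathcal K^\dagger)$. Then the sequence (3.1) with $x_0=0$ converges monotonically to $\mathcal K^\dagger y$. Whenever $(\mathcal K\mathcal K^*)^\dagger y$ is defined, that is, whenever $Qy\in R(\mathcal K\mathcal K^*)$,*

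$$\|x_n-\mathcal K^\dagger y\|^2\le\frac{\|\mathcal K^\dagger y\|^2\,\|(\mathcal K\mathcal K^*)^\dagger y\|^2}{\|(\mathcal K\mathcal K^*)^\dagger y\|^2+\dfrac{4n}{\beta^2}\,(\beta-\|\mathcal K\|^2)\,\|\mathcal K^\dagger y\|^2}. \tag{3.2}$$

*Proof.* By Proposition 3.1, Propositions 2.1 and 2.2 apply with

$$T=\mathcal K,\qquad \alpha=\frac2\beta,\qquad c=\frac4{\beta^2}(\beta-\|\mathcal K\|^2),\qquad e_0=u=\mathcal K^\dagger y .$$

This gives the monotonic convergence. Since $N(\mathcal K\mathcal K^*)=N(\mathcal K^*)$, the ranges of $\mathcal K\mathcal K^*$ and $\mathcal K$ have the same closure. Hence $v=(\mathcal K\mathcal K^*)^\dagger y$ is defined exactly when $Qy\in R(\mathcal K\mathcal K^*)$, and then $\mathcal K(\mathcal K^*v)=Qy$. As $\mathcal K^*v\in N(\mathcal K)^\perp$, it follows that $\mathcal K^*v=\mathcal K^\dagger y=e_0$, and (2.6) becomes (3.2). $\blacksquare$

**Remark 3.1.** The condition $Qy\in R(\mathcal K\mathcal K^*)$ is stated in [10, Proposition 4.2] and is implicit in [10, Theorem 4.1], whose bound is otherwise undefined. Theorem 3.1 is thus that theorem in full. Inequality (2.4) gives in addition an estimate for every $y\in\mathcal D(\mathcal K^\dagger)$. The hypothesis on the rank cannot be omitted: in rank one $\mathcal K^*\mathcal Ke_0=\beta e_0$, so that $e_n=(-1)^ne_0$.

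## 4. Steepest Descent and Conjugate Gradient Methods.

We return to the setting of Section 2 and put $r_k=T^*(y-Tx_k)=T^*Te_k$. Both methods have the form

$$x_{k+1}=x_k+\alpha_kp_k,\qquad\alpha_k=\frac{\|r_k\|^2}{\|Tp_k\|^2}. \tag{4.1}$$

For steepest descent, $p_k=r_k$. For conjugate gradients,

$$p_0=r_0,\qquad p_{k+1}=r_{k+1}+\gamma_kp_k,\qquad\gamma_k=\frac{\|r_{k+1}\|^2}{\|r_k\|^2}. \tag{4.2}$$

All the errors lie in $N(T)^\perp$, so $r_k=0$ implies $x_k=u$. In that event the sequence is continued as a constant, and the estimates below are trivial from that index on. We may therefore assume $r_k\ne0$ at each step taken.

**Theorem 4.1.** *Let $T:X\to Y$ be a nonzero bounded linear operator, $y\in\mathcal D(T^\dagger)$ and $x_0\in X$. Then (2.4) holds for steepest descent with $c=1/\|T\|^2$, and for conjugate gradients with $c=2/\|T\|^2$. Both sequences converge monotonically to $T^\dagger y+(I-P)x_0$, and they satisfy (2.6) if $e_0=T^*v$.*

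*Proof.* By Proposition 2.2, only (2.4) and the monotonicity need proof.

(a) *Steepest descent.* Since $\langle Te_k,Tr_k\rangle=\|r_k\|^2\neq0$, the step is defined. Clearly $\alpha_k\ge\|T\|^{-2}$ and $r_{k+1}\perp r_k$. Thus $\langle r_k,e_{k+1}\rangle=\langle e_k,r_{k+1}\rangle=\langle e_{k+1},r_{k+1}\rangle=\|Te_{k+1}\|^2$, and

$$\|e_k\|^2-\|e_{k+1}\|^2=\alpha_k\langle r_k,e_k+e_{k+1}\rangle\ge\alpha_k\|Te_k\|^2. \tag{4.3}$$

This proves monotonicity. Given $w$, put $w_0=w$ and $w_{k+1}=w_k-\alpha_kTe_k$. Then $d=e_k-T^*w_k$ does not depend on $k$. For $k<n$, the inequality $2\operatorname{Re}\langle d,e_k\rangle\le\|d\|^2+\|e_k\|^2$ and (4.3) give

$$\begin{aligned}\|w_{k+1}\|^2-\|w_k\|^2&=\alpha_k\bigl(2\operatorname{Re}\langle d,e_k\rangle-2\|e_k\|^2+\alpha_k\|Te_k\|^2\bigr)\\&\le\alpha_k\bigl(\|d\|^2-\|e_{k+1}\|^2\bigr)\le\alpha_k\bigl(\|d\|^2-\|e_n\|^2\bigr).\end{aligned}$$

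Summing, we obtain $(\|e_n\|^2-\|d\|^2)\sum_{k<n}\alpha_k\le\|w\|^2$, which implies (2.4).

(b) *Conjugate gradients.* We first verify the classical relations [7]

$$\langle r_n,p_k\rangle=0,\qquad\langle Tp_n,Tp_k\rangle=0\qquad(k<n). \tag{4.4}$$

They are vacuous for $n=0$. If they hold for $n$, then $\langle Te_n,Tp_n\rangle=\langle r_n,p_n\rangle=\|r_n\|^2$. Hence $\alpha_n$ is defined, and $r_{n+1}=r_n-\alpha_nT^*Tp_n$ is orthogonal to $p_0,\dots,p_n$, and so to $r_0,\dots,r_n$. Also

$$\langle Tp_{n+1},Tp_k\rangle=\alpha_k^{-1}\langle r_{n+1},r_k-r_{k+1}\rangle+\gamma_n\langle Tp_n,Tp_k\rangle .$$

The two terms vanish for $k<n$ and cancel for $k=n$. This proves (4.4), and also shows that $\alpha_k,\gamma_k$ are the coefficients used in [10, (5.5), (5.6)].

By (4.2) and (4.4), $Tr_k-Tp_k\perp Tp_k$. Hence $\|Tp_k\|\le\|Tr_k\|$ and $\alpha_k\ge\|T\|^{-2}$. For $j<n$ the difference $e_j-e_n$ is a combination of $p_j,\dots,p_{n-1}$, so

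$$\langle r_j,e_n\rangle=\langle e_j,r_n\rangle=\langle e_n,r_n\rangle=\|Te_n\|^2 .$$

Now $p_k$ is $r_k$ plus a nonnegative combination of $r_0,\dots,r_{k-1}$. Therefore

$$\langle e_k-e_{k+1},e_n\rangle=\alpha_k\langle p_k,e_n\rangle\ge\frac{\|Te_n\|^2}{\|T\|^2}\qquad(k<n).$$

The case $k=n-1$ and the Schwarz inequality give $\|e_n\|\le\|e_{n-1}\|$. Summation over $k<n$ gives

$$2\|e_n\|^2+\frac{2n}{\|T\|^2}\|Te_n\|^2\le2\langle e_0,e_n\rangle ,$$

and (2.4) follows from (2.2) with $z=e_n$ and $\tau=2n/\|T\|^2$. $\blacksquare$

**Remark 4.1.** Let $T=\mathcal K$, $Qy\in R(\mathcal K\mathcal K^*)$ and $x_0\in R(\mathcal K^*)$. Then $u=\mathcal K^\dagger y$ and $e_0=\mathcal K^*v$, where $v=(\mathcal K\mathcal K^*)^\dagger y-(\mathcal K^*)^\dagger x_0$. Theorem 4.1 thus contains Theorems 5.2 and 5.4 of [10], the latter with $2n$ in place of $n$. Those theorems are deduced there from [11] and [12].

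**Remark 4.2.** For an equation of the second kind, $T=I-\lambda\mathcal K$ has closed range by the Riesz–Schauder theory [19]. Theorem 4.1 then applies to every $y\in L_2[a,b]$.

The geometric rate in Theorems 5.1 and 5.3 of [10] follows by the classical comparison with a step of fixed length. Choose $0<m\le M$ with $m\|x\|^2\le\|Tx\|^2\le M\|x\|^2$ on $N(T)^\perp$. The same bounds hold for $T^*$ on $R(T)$. For $\theta=2/(M+m)$, the self-adjoint operator $I-\theta TT^*$ therefore has norm at most $q=(M-m)/(M+m)$ on $R(T)$. In both methods $Te_{k+1}$ is orthogonal to $Tp_k$ and $Tr_k$, so

$$\|Te_{k+1}\|\le\|T(e_k-\theta r_k)\|\le q\|Te_k\|.$$

Hence $\|e_n\|^2\le m^{-1}q^{2n}\|Te_0\|^2$.

## 5. Bibliographical Comments.

The iteration (2.3) goes back to Landweber [13], and the bound (2.6) for it is due to Showalter and Ben-Israel [17]. The statements of Proposition 3.1 and Theorem 3.1 are those of [10]. Bessel's inequality is used there too, applied to the eigenfunctions and the kernel of $\mathcal K^*\mathcal K$.

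The separate ingredients of Proposition 2.1 are known. Summing (2.5) against decreasing residuals is standard in the study of Landweber's method [5, Chapter 6]. The observation that $\langle S^je,S^ke\rangle$ depends only on $j+k$ is the device behind von Neumann's proof of the alternating projection theorem [16]. The infimum over $w$ of the right side of (2.4) is the square of a $K$-functional; for the connection between interpolation theory and Landweber's method see Andreev [1]. The closest estimate known to us that has a free element and is proved without spectral theory is that of Jin and Wang [9, Proposition 2.3], for a continuous dual gradient flow. The contribution of Section 2 is the choice $z=e_{2n}$ in (2.2), which gives the convergence and the exact bound (3.2) together.

Part (a) of Theorem 4.1 combines the lifting of the errors to $Y$, familiar from [11], with the usual distance estimate for gradient methods, as in [9]. The monotonicity of the conjugate gradient errors is due to Hestenes and Stiefel [7]. Convergence without a range condition is known for both methods: see McCormick and Rodrigue [14] for steepest descent, and Nemirovskii and Polyak [15], as well as [3] and [5, Chapter 7], for conjugate gradients. Hucker, Reiß and Stark [8] compare conjugate gradients with Tikhonov regularization in a statistical setting. These treatments of conjugate gradients work with the zeros of the residual polynomials, which part (b) does not need.

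## References

[1] R. Andreev, Tikhonov and Landweber convergence rates: characterization by interpolation spaces, arXiv:1503.05742.

[2] F. E. Browder and W. V. Petryshyn, The solution by iteration of linear functional equations in Banach spaces, Bull. Amer. Math. Soc., 72 (1966), pp. 566-570.

[3] N. Caruso and A. Michelangeli, Convergence of the conjugate gradient method with unbounded operators, arXiv:1908.10110.

[4] G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, La Ricerca Scientifica, Serie II, Anno IX, 1 (1938), pp. 326-333.

[5] H. W. Engl, M. Hanke and A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[6] C. W. Groetsch, On existence criteria and approximation procedures for integral equations of the first kind, Math. Comp., 29 (1975), pp. 1105-1108.

[7] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409-436.

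[8] L. Hucker, M. Reiß and T. Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv:2503.05542.

[9] Q. Jin and W. Wang, Dual gradient flow for solving linear ill-posed problems in Banach spaces, arXiv:2209.05682.

[10] W. J. Kammerer and M. Z. Nashed, Iterative methods for best approximate solutions of linear integral equations of the first and second kinds, MRC Technical Summary Report 1117, University of Wisconsin, Madison, 1971.

[11] W. J. Kammerer and M. Z. Nashed, Steepest descent for singular linear operators with nonclosed range, Applicable Anal., 1 (1971), pp. 143-159.

[12] W. J. Kammerer and M. Z. Nashed, On the convergence of the conjugate gradient method for singular linear operator equations, SIAM J. Numer. Anal., 9 (1972), pp. 165-181.

[13] L. Landweber, An iteration formula for Fredholm integral equations of the first kind, Amer. J. Math., 73 (1951), pp. 615-624.

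[14] S. F. McCormick and G. H. Rodrigue, A uniform approach to gradient methods for linear operator equations, J. Math. Anal. Appl., 49 (1975), pp. 275-285.

[15] A. S. Nemirovskii and B. T. Polyak, Iterative methods for solving linear ill-posed problems under precise information I, Izv. Akad. Nauk SSSR Tekhn. Kibernet., no. 2 (1984), pp. 13-25.

[16] J. von Neumann, Functional Operators, Vol. II: The Geometry of Orthogonal Spaces, Princeton University Press, Princeton, 1950.

[17] D. W. Showalter and A. Ben-Israel, Representation and computation of the generalized inverse of a bounded linear operator between Hilbert spaces, Atti Accad. Naz. Lincei Rend., 48 (1970), pp. 184-194.

[18] N. T. Thao, A residual-iteration framework for alternating projections between affine subspaces, arXiv:2505.03982.

[19] K. Yosida, Functional Analysis, Springer-Verlag, New York, 1968.
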